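# Reinforcement Learning for POMDPs with Vanishing Comparison Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins's MCESP algorithm learns a reactive policy for a partially observable Markov decision process by switching actions whenever a rival's estimated value leads by more than a threshold. For a constant threshold $\epsilon_0$, his theorem gives probability one convergence to an $\epsilon_0$-locally optimal policy. He left open whether a decreasing threshold can give exact local optimality. We show that it can, for all Robbins–Monro learning rates and with no waiting periods. If every local optimum is strict, no threshold is needed at all. For power-law learning rates we determine how fast the threshold may decay, including the leading constant. With simple averaging and samples of unit range, the critical threshold after $k$ updates is $\sqrt{\ln\ln k/k}$. We also give a PAC variant whose sample complexity does not depend on the size of the observation set.

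## Introduction

Action-value methods are among the simplest ways to learn to control a partially observable Markov decision process (POMDP), but their convergence is delicate. Even with full observability, Monte Carlo Exploring Starts converges under some update schemes (Tsitsiklis 2002; Oliviers & Vinnicombe 2026a) and fails under others (Oliviers & Vinnicombe 2026b).

Perkins (2001; 2002) defined action values so that comparing two of them amounts to comparing two neighboring policies. His algorithm, MCESP, changes the policy when such a comparison exceeds a threshold. Theorem 3 of Perkins (2002) states that, with bounded samples, Robbins–Monro learning rates and a constant threshold $\epsilon_0$, MCESP converges with probability one to an $\epsilon_0$-locally optimal policy. That paper omits the proof, and poses the problem of finding decreasing thresholds that give exact local optimality. Later work on MCESP has concentrated on PAC guarantees and multiagent extensions (Ceren, Doshi, & He 2018).

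Convergence to local optima is known for simulation optimization methods that base their comparisons on ever larger samples (Hong & Nelson 2007; Ragavan *et al.* 2022). MCESP has no such protection. Each policy change restarts its schedules and leaves it with a table learned under other policies, so the chance of a wrong move need not decrease as the run goes on.

We solve Perkins's problem without altering his algorithm. Theorem 1 gives vanishing thresholds for all the learning rates he allows. It contains his theorem as a special case, extends it to unbounded returns, and shows that a threshold is needed only when a local optimum ties with a neighbor. Theorem 2 finds the sharp boundary between thresholds that always work and thresholds that can leave the policy changing forever. Theorem 3 improves his PAC guarantee by means of a different exploration rule.

## Problem Formulation

We use the setting of Perkins (2002). The POMDP is episodic, and episodes end with probability one. There is a finite set $O$ of non-terminal observations, each with a finite action set $A(o)$. Let $N=\sum_o|A(o)|$, and let $\Pi$ be the set of deterministic maps from observations to actions. The value $V^\pi$ is the expected discounted return of $\pi$, which we assume is finite.

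The policy $\pi\leftarrow(o,a)$ takes action $a$ at $o$ and agrees with $\pi$ elsewhere. For $a\ne\pi(o)$ it is a *neighbor* of $\pi$. A policy is *$\epsilon$-locally optimal* if no neighbor is better by more than $\epsilon$, and *locally optimal* if this holds with $\epsilon=0$. If the neighbor $\pi\leftarrow(o,a)$ has the same value as $\pi$, we call $(o,a)$ a *tie* at $\pi$.

Let $R_{post-o}(\tau)$ be the sum of the discounted rewards $\gamma^tr_t$ of trajectory $\tau$ from the first occurrence of $o$ onward, or zero if $o$ does not occur. A *sample* of $(o,a)$ under $\pi$ is $R_{post-o}(\tau)$ for a trajectory generated by $\pi\leftarrow(o,a)$. Its mean is the action value $Q^\pi_{o,a}$. What happens before $o$ first occurs does not depend on the action at $o$, so (Perkins 2002, Theorem 1)

$$V^{\pi\leftarrow(o,a)}-V^\pi=Q^\pi_{o,a}-Q^\pi_{o,\pi(o)}.\tag{1}$$

## The MCESP Algorithm

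Figure 1 shows MCESP with comparison thresholds $\epsilon(n,i,j)=\theta_{\min(i,j)}$, where

$$\infty>\theta_0\ge\theta_1\ge\cdots\ge0,\qquad\theta_\infty=\lim_k\theta_k .$$

The thresholds do not depend on the number $n$ of policy changes, and comparisons are never postponed.

> Start with any table $Q$ and policy $\pi$, with $n=0$ and all counts $c_{o,a}=0$. On each trial:
>
> 1. Select a pair $(o,a)$ and draw a sample $X$ of it under $\pi$.
> 2. Set $Q_{o,a}\leftarrow Q_{o,a}+\alpha(n,c_{o,a})(X-Q_{o,a})$ and increment $c_{o,a}$.
> 3. Give each $a'\in A(o)$ the score $Q_{o,a'}-\theta_{\min(c_{o,a'},\,c_{o,\pi(o)})}$.
> 4. If some score exceeds $Q_{o,\pi(o)}$, set $\pi(o)$ to an action of highest score, increment $n$, and reset all counts to zero.
>
> **Figure 1:** Perkins's MCESP with thresholds $\theta$.

We make three assumptions.

**A1.** $0\le l_i\le\alpha(n,i)\le u_i\le1$ for all $n$ and $i$, where $\sum_il_i=\infty$ and $\sum_iu_i^2<\infty$.

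**A2.** Given the past, each pair is selected with probability at least $p_{min}>0$.

**A3.** Either the samples are bounded, or they have finite variance and $l_0>0$.

A *phase* is a maximal run of trials with the same $n$. The entries $Q_{o,\cdot}$ form *row* $o$, in which $\pi(o)$ is the *incumbent* and the other actions are *challengers*.

For the analysis we extend each phase to an infinite *virtual phase*. After the real phase ends, the virtual one continues steps 1 and 2 with the old policy and counts, using uniform exploration and independent randomness. In a virtual phase every pair is selected infinitely often, and its successive samples are i.i.d.

## Probability One Convergence to Exact Local Optima

We first construct a sequence that depends only on the learning rate bounds. Let $P_k=\prod_{s<k}(1-l_s)$. By A1 we can choose $0=k_0<k_1<\cdots$ so that

$$\sum_{s\ge k_h}u_s^2\le8^{-h}\quad(h\ge1),\qquad\prod_{k_h\le s<k_{h+1}}(1-l_s)\le2^{-h}\quad(h\ge0).$$

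Put $e_k=2^{3-h}$ for $k_h\le k<k_{h+1}$. Then $e_k$ decreases to zero and $P_k\le e_k$.

**Theorem 1** *Assume A1–A3, and suppose that either*

*(a) $\theta_k/e_k\to\infty$, or*

*(b) there is no tie at any $\theta_\infty$-locally optimal policy.*

*Then with probability one MCESP changes its policy finitely often, and the last policy is $\theta_\infty$-locally optimal. If the samples are bounded, the number of changes has an exponentially decaying tail.*

A constant threshold $\epsilon_0>0$ satisfies (a), which gives Perkins's theorem. Taking $\theta_\infty=0$ answers his question.

**Corollary 1** *Assume A1–A3. For any $\epsilon_0>0$, MCESP with $\theta_k=\epsilon_0\sqrt{e_k/8}$ converges with probability one to a locally optimal policy. If every locally optimal policy is strictly better than its neighbors, the same holds with $\theta_k\equiv0$.*

This schedule requires no knowledge of the value gaps or the reward scale.

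The proof uses the lock-in idea from stochastic approximation: a finite run of favorable samples can lead to a state that is never left (Borkar 2002; see Oliviers & Vinnicombe 2026a for Monte Carlo control). The main task is to order the updates so that stale entries cannot undo the progress.

### Bounding the Noise

Fix a virtual phase, a pair with action value $q$, and an integer $m\ge0$. Write $\alpha_i=\alpha(n,i)$, and let $q+\xi_i$ be the sample used at count $i$. The *noise after $m$* is defined by

$$W_m=0,\qquad W_{i+1}=(1-\alpha_i)W_i+\alpha_i\xi_i .$$

The entry $Q^{(i)}$ after $i\ge m$ updates satisfies

$$Q^{(i)}-q=(Q^{(m)}-q)\prod_{s=m}^{i-1}(1-\alpha_s)+W_i.\tag{2}$$

**Lemma 1** *Under A1 and A3, the probability that $|W_i|\le e_i$ for all $i\ge m$ tends to one as $m\to\infty$, uniformly in $n$, the policy and the pair.*

**Proof:** Set $\xi_s=W_s=0$ for $s<m$, and let $S_h=\sup_i|\sum_{k_h\le s<i}\alpha_s\xi_s|$. Let $\sigma^2$ bound all sample variances. By Kolmogorov's maximal inequality,

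$$\Pr(S_h>2^{-h}\text{ for some }h)\le\sigma^2\sum_{h\ge0}4^h\sum_{s\ge\max(m,k_h)}u_s^2 .$$

For $h\ge1$ the $h$th term of the outer sum is at most $2^{-h}$, and each term vanishes as $m\to\infty$. So the bound tends to zero.

Suppose that $S_h\le2^{-h}$ for all $h$. For $i\ge k_h$,

$$W_i=W_{k_h}\prod_{s=k_h}^{i-1}(1-\alpha_s)+\sum_{s=k_h}^{i-1}w_s\alpha_s\xi_s,\qquad w_s=\prod_{s<s'<i}(1-\alpha_{s'}).$$

The $w_s$ are nondecreasing and lie in $[0,1]$, so summation by parts bounds the last sum by $2S_h$ in absolute value. The case $h=0$ gives $|W_i|\le2S_0\le2$ for all $i$. For $i\ge k_{h+1}$ we then get $|W_i|\le4\cdot2^{-h}$. Hence $|W_i|\le e_i$. □

### From Single Ties to Convergence

Consider a tie $(o,a)$ at $\pi$, and a virtual phase at $\pi$ started with all counts equal to $m$. Let $i$ and $j$ be the running counts of $(o,a)$ and $(o,\pi(o))$, and let $W$ and $W'$ be their noises after $m$. We say that the tie is *held* if, for every $D>0$, the probability that

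$$D(P_i+P_j)+|W_i|+|W'_j|\le\theta_{\min(i,j)}\quad\text{at all times}\tag{3}$$

tends to one as $m\to\infty$, uniformly in $n$ and in the exploration rule satisfying A2. At the initial time (3) reads $2DP_m\le\theta_m$, so a held tie implies this inequality for all large $m$.

**Lemma 2** *Assume A1–A3. If every tie at a $\theta_\infty$-locally optimal policy is held, then the conclusions of Theorem 1 hold. For bounded samples, the condition $\sum u_i^2<\infty$ may be replaced by the conclusion of Lemma 1 for any sequence $e_k\to0$.*

**Proof:** Call a policy *acceptable* if it is $\theta_\infty$-locally optimal.

*Constants.* Let $K=(|O|+1)|\Pi|$ and $\bar e=\sup_ke_k$. Take any $B$ so large that every sample distribution, with mean $q$ say, gives positive probability to both $[-B,q]$ and $[q,B]$. Let $\chi>0$ be the least of these finitely many probabilities, and let $D=2(B+K\bar e)$.

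Choose $g>0$ so that unequal values of neighbors differ by at least $g$, and every unacceptable policy has a neighbor better by at least $\theta_\infty+g$. Now choose $m\ge1$ so large that, with $d=DP_m$:

- $2d+2\sup_{k\ge m}e_k+\theta_m-\theta_\infty<g$;
- $2d\le\theta_m$, if some acceptable policy has a tie;
- given any history of a virtual phase that brings all counts to $m$, event G3 below has probability at least $1/2$.

Within a row, write $a_0$ for the incumbent, $Q_a$ for the entries and $q_a$ for the true action values. A challenger is *better* if $q_a>q_{a_0}$. If the policy is acceptable, our choices give

$$q_a+d\le q_{a_0}+\theta_m\quad\text{for every challenger that is not better.}\tag{4}$$

Call a row *settled* if $Q_a\le Q_{a_0}+\theta_m$ for all $a$.

*Good phases.* Consider a phase that starts at $\pi$ with every entry at most $B+K\bar e$ in absolute value. All initial errors are then at most $D$.

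We define a *script* of $Nm$ selections. It treats the rows one at a time, and selects each action of the row $m$ times consecutively. The incumbent goes first if, at the start of the phase, the row is settled and $Q_{a_0}<q_{a_0}$. Otherwise the incumbent goes last. If $\pi$ is unacceptable, choose a pair $(o^*,a^*)$ that improves it by at least $\theta_\infty+g$. In that case row $o^*$ is treated first, and $a^*$ is the first of its challengers.

The phase is *good* if its virtual extension has the following properties.

- **G1.** The first $Nm$ selections follow the script.
- **G2.** The scripted samples lie in $[q_a,B]$ for incumbents and better challengers, and in $[-B,q_a]$ for other challengers.
- **G3.** Afterward, $|W_i|\le e_i$ for all pairs and all $i\ge m$. If $\pi$ is acceptable, (3) also holds for each of its ties.

Given the past, the phase is good with probability at least $\rho=(p_{min}\chi)^{Nm}/2$.

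In a good phase, an entry that has just finished its scripted updates satisfies $Q_a\ge q_a-d$ for an incumbent or better challenger, and $Q_a\le q_a+d$ otherwise. If $\pi$ is unacceptable, the real phase therefore ends in row $o^*$ by the time $a^*$ and $a_0$ have both finished, because at that time

$$Q_{a^*}-Q_{a_0}\ge\theta_\infty+g-2d>\theta_m .$$

*Claim.* Suppose a good phase ends with a switch to $a'$ in row $o$. Then row $o$ is settled after the switch. If it was also settled at the start of the phase, then $a'$ is better.

There are three cases.

*Case 1: the switch occurs during the script, and the incumbent goes first.* The row started settled, and $Q_{a_0}$ never falls below its starting value. So a challenger that has not been updated is at most $\theta_m$ above $Q_{a_0}$ and cannot win. A challenger that finished earlier has passed a comparison with threshold $\theta_m$, and neither entry has moved since. Thus $a'$ is the challenger being updated. Its entry exceeds $Q_{a_0}+\theta_m$ and is the largest in the row, so the row is settled after the switch.

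If $\pi$ is unacceptable, then $a'=a^*$. If $\pi$ is acceptable and $a'$ were not better, $Q_{a'}$ would be at most the larger of its starting value and $q_{a'}$. Both are at most $Q_{a_0}+\theta_m$, the latter by (4) and $Q_{a_0}\ge q_{a_0}-d$. So $a'$ is better.

*Case 2: the switch occurs during the script, and the incumbent goes last.* At each such trial all challengers face the same threshold, which is at least $\theta_m$. So $a'$ has the largest entry, and the row is settled after the switch.

Suppose the row started settled. Then $Q_{a_0}\ge q_{a_0}$ at the start, and hence throughout the script. Let $a$ be a challenger that is not better. Before the incumbent's first update, $Q_a$ is at most the larger of its starting value and $q_a$, so $Q_a\le Q_{a_0}+\theta_m$. From that update on, $Q_a\le q_a+d$. If $\pi$ is acceptable, this is at most $Q_{a_0}+\theta_m$ by (4). If not, then $o=o^*$ and

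$$Q_a\le q_{a_0}+d<q_{a^*}-d\le Q_{a^*}.$$

In each case $a\ne a'$.

*Case 3: the switch occurs after the script.* Then $\pi$ is acceptable. Let $a$ be a challenger that is not better, with count $i$, and let $j$ be the incumbent's count. By (2),

$$Q_a-Q_{a_0}\le q_a-q_{a_0}+D(P_i+P_j)+|W_i|+|W'_j| .$$

For a tie this is at most $\theta_{\min(i,j)}$ by (3). Otherwise it is negative by the choice of $m$. So $a'$ is better. All thresholds now lie in $[0,\theta_m]$, and $a'$ has the highest score, so no entry exceeds $Q_{a'}+\theta_m$. This proves the claim.

*Progress.* When a good phase ends, each row other than $o$ is either untouched, or has all counts at least $m$ and has passed its latest comparison. In the latter case it is settled. So no settled row is lost. By the claim and (1), the pair

$$(\text{number of settled rows},\ V^\pi)$$

strictly increases in lexicographic order. This pair takes at most $K$ values.

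By (2), G2 and G3, a good phase increases $\max(B,\max|Q_{o,a}|)$ by at most $\bar e$. Starting from a table bounded by $B$, the argument therefore applies to $K$ consecutive good phases, and they cannot all end. We have shown:

> (∗) Whenever a phase starts with $\max|Q_{o,a}|\le B$, the conditional probability of fewer than $K$ further changes is at least $\rho^K$.

*Finitely many changes.* If the samples are bounded, let $B$ bound them and the initial table. Then (∗) applies to every phase, and the probability of at least $hK$ changes is at most $(1-\rho^K)^h$.

Otherwise $l_0>0$. Let $\Phi_n=\sum|Q_{o,a}|$ at the start of phase $n$, or zero if there is no such phase. Apply (2) with $m=0$. The first trial of the phase updates any given pair with probability at least $p_{min}$, which multiplies the contribution of its old entry by at most $1-l_0$. Also, in the notation of Lemma 1, Doob's inequality gives $E\sup_i|W_i|\le2ES_0\le4\sigma(\sum u_i^2)^{1/2}$. Hence

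$$E\Phi_{n+1}\le(1-p_{min}l_0)E\Phi_n+C$$

for a constant $C$. By Fatou's lemma, $\liminf\Phi_n<\infty$ almost surely.

On the event of infinitely many changes, Lévy's zero–one law says that the conditional probability of finitely many changes tends to zero almost surely. But for some large integer $B$ we have $\Phi_n\le B$ infinitely often, and at those times (∗) bounds that probability away from zero. So the event has probability zero.

*The last policy.* By (2) and the conclusion of Lemma 1, with $m$ arbitrarily large, every entry converges almost surely to its action value in every virtual phase. If the real phase never ends, taking limits in its comparisons gives $Q^\pi_{o,a}\le Q^\pi_{o,\pi(o)}+\theta_\infty$ for all pairs. By (1), $\pi$ is acceptable. □

**Proof of Theorem 1:** Under (b) there are no ties to hold. Under (a), on the events of Lemma 1, the left side of (3) is at most $(2D+2)e_{\min(i,j)}$. This is at most $\theta_{\min(i,j)}$ when $m$ is large, so every tie is held. Lemma 2 applies in both cases. □

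## The Critical Rate of Decay

Lower thresholds allow smaller improvements to be accepted, so we now ask how low they can be. We consider the power-law learning rates used in Perkins's experiments,

$$\alpha(n,k)=\alpha_k=b(k+1)^{-p},\qquad0<b\le1,\quad0<p\le1,$$

with $b>1/2$ when $p=1$. This range includes $p\le1/2$, where the Robbins–Monro conditions fail. We scale the samples to lie in an interval of length one.

Let $T_k=\sum_{s<k}\alpha_s$. Let $v_k$ be the sum of the squared weights of the samples in an entry after $k$ updates, so that $v_0=0$ and $v_{k+1}=(1-\alpha_k)^2v_k+\alpha_k^2$. Standard estimates for this recursion (Chung 1954) give $v_k\sim\alpha_k/2$ for $p<1$, and $v_k\sim b^2/((2b-1)k)$ for $p=1$. For large $k$, define

$$\theta^*_k=\sqrt{v_k\ln T_k}\ \sim\ \begin{cases}\sqrt{\dfrac{b(1-p)\ln k}{2k^p}}&\text{if }p<1,\\[3mm] b\sqrt{\dfrac{\ln\ln k}{(2b-1)k}}&\text{if }p=1.\end{cases}$$

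The order of $\theta^*_k$ is that of the law of the iterated logarithm for stochastic approximation (e.g., Pelletier 1998), and such boundaries are classical in sequential testing (Robbins 1970). Here two entries advance on adaptively chosen clocks. Bounding them separately would lose a factor of $\sqrt2$, so we bound them jointly.

**Theorem 2** *For the learning rates and sample range above:*

*(i) If $\liminf\theta_k/\theta^*_k>1$, then the conclusions of Theorem 1 hold for every POMDP and every exploration rule satisfying A2. In particular, if also $\theta_k\to0$, MCESP converges with probability one to a locally optimal policy.*

*(ii) If $\limsup\theta_k/\theta^*_k<1$, there is a problem with one observation and two actions on which MCESP with uniform exploration changes its policy infinitely often with probability one.*

**Proof:** Take $l_k=\alpha_k$, and put $r_k=\alpha_k^2/v_{k+1}$. The ratio $r_k/\alpha_k$ has a finite positive limit. Also $P_k\le e^{-T_k}=o(\theta^*_k)$.

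*(i)* Hoeffding's inequality gives $\Pr(|W_i|>\sqrt{v_i\ln i})\le2i^{-2}$. So the conclusion of Lemma 1 holds with $e_i=\sqrt{v_i\ln i}$ for $i\ge1$. By Lemma 2, it suffices to show that every tie is held.

Start with all counts equal to $m$, and index time by $t=m,m+1,\ldots$, so that $i,j\le t$. Let $\zeta$ be the first time at which $\min(i,j)<p_{min}t/2$. By A2 and Azuma's inequality,

$$\Pr(\zeta<\infty)\le2\sum_{t\ge m}e^{-p_{min}^2t/2}\to0\quad\text{as }m\to\infty.$$

Before $\zeta$, we have $c_1\alpha_t\le r_i,r_j\le c_2\alpha_t$, for positive constants that do not depend on $m$.

Choose $0<\lambda<1<\beta$ with $\sqrt{\beta/\lambda}<\liminf\theta_k/\theta_k^*$. Define

$$X=\frac{2W_i}{\sqrt{v_i}},\qquad X'=\frac{2W'_j}{\sqrt{v_j}},\qquad G_t=e^{\lambda(X^2+X'^2)/2}.$$

An update of the first entry replaces $X$ by $X_+=\sqrt{1-r}\,X+2\sqrt r\,\xi$, where $r=r_i$. Hoeffding's lemma gives $Ee^{2s\xi}\le e^{s^2/2}$ for all $s$. We write $e^{\lambda x^2/2}=Ee^{\sqrt\lambda Zx}$, with $Z$ standard normal, and integrate first over $\xi$ and then over $Z$. For $r\le1/2$ this gives

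$$E\big[e^{\lambda X_+^2/2}\mid X\big]\le\frac1{\sqrt{1-\lambda r}}\exp\!\left(\frac{\lambda(1-r)X^2}{2(1-\lambda r)}\right)\le e^{\lambda X^2/2}\,e^{r(1-\kappa X^2)},$$

where $\kappa=\lambda(1-\lambda)/2$. Let $f,f'\in[p_{min},1]$ be the current selection probabilities of the two pairs. Then, for $m$ large,

$$E[G_{t+1}\mid\text{past}]\le G_t\Big[1+f\big(e^{r_i(1-\kappa X^2)}-1\big)+f'\big(e^{r_j(1-\kappa X'^2)}-1\big)\Big].$$

For $m$ large and $t<\zeta$, each of the last two terms in the bracket is at most $2c_2\alpha_t$. Put $M=4c_2/(p_{min}c_1)$. If $\kappa X^2\ge M+1$, the first of these terms is at most

$$p_{min}(e^{-Mc_1\alpha_t}-1)\le-2c_2\alpha_t,$$

again for $m$ large. The same applies to $X'$ and the second term. So either the bracket is at most one, or $G_t\le e^{(M+1)/\kappa}$. In both cases

$$E[G_{t+1}\mid\text{past}]\le G_t+C\alpha_t,$$

with $C$ independent of $m$. It follows that

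$$\frac{G_t}{T_t^\beta}+C\sum_{s\ge t}\frac{\alpha_s}{T_{s+1}^\beta},$$

stopped at $\zeta$, is a nonnegative supermartingale. The series converges because $\beta>1$, and $G_m=1$. So the initial value tends to zero as $m\to\infty$.

By the maximal inequality, with probability tending to one we have $\zeta=\infty$ and $G_t\le T_t^\beta$ for all $t$. On this event, let $k=\min(i,j)$, which is at least $p_{min}t/2$. The Cauchy–Schwarz inequality gives

$$(|W_i|+|W'_j|)^2\le\frac{v_i+v_j}4(X^2+X'^2)\le\frac{v_i+v_j}2\,\frac\beta\lambda\ln T_t\le\Big(\frac\beta\lambda+o(1)\Big)(\theta_k^*)^2,$$

uniformly as $m\to\infty$. Since $D(P_i+P_j)=o(\theta^*_k)$, inequality (3) follows.

*(ii)* Let each of two actions end the episode with a reward of 0 or 1, with equal probability. We show that in every virtual phase the challenger's lead almost surely exceeds the threshold at some time. Then every real phase ends.

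Choose $c$ and $\eta>0$ with $\limsup\theta_k/\theta^*_k<c$ and $c^2(1+\eta)<1$. Let $t_h$ be the least $t$ with $T_t\ge h^{1+\eta}$. *Window $h$* consists of trials $t_h+1,\ldots,t_{h+1}$ of the phase. Its length is at least $T_{t_{h+1}}-T_{t_h}\ge h^\eta-1$. By Hoeffding's inequality and the Borel–Cantelli lemma, each action almost surely receives a fraction $1/2+o(1)$ of the trials in window $h$. We condition on such a selection sequence, which is independent of the rewards.

For each action, the sum of the learning rates it uses in window $h$ tends to infinity. For $p=1$ this sum is $b\ln(t_{h+1}/t_h)+o(1)=T_{t_{h+1}}-T_{t_h}+o(1)$. For $p<1$ we have $t_{h+1}/t_h\to1$, and the sum is at least $(1/2+o(1))(T_{t_{h+1}}-T_{t_h})$.

The samples used before count $i_0$ account for a fraction $\prod_{i_0\le s<i}(1-r_s)$ of $v_i$. So at the end of window $h$, the fraction due to earlier trials tends to zero. Let $k$ be the smaller count at that time. The challenger's lead is then

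$$O(P_k)+U_h+Y_h,$$

where $U_h$ and $Y_h$ are weighted sums of independent signs, coming from the earlier trials and from window $h$ respectively. Their variances are $o(v_k)$ and $(1/2+o(1))v_k$. Moreover $\ln T_k\sim(1+\eta)\ln h$. By Hoeffding's inequality and the Borel–Cantelli lemma, $U_h=o(\theta^*_k)$ almost surely.

For $Y_h$ we use Kolmogorov's exponential bounds (Stout 1974, Theorem 5.2.2). Suppose $Y_h$ is a sum of independent centered variables bounded by $w_h$, with total variance $s_h^2$. If $x_h\to\infty$ and $x_hw_h/s_h\to0$, these bounds give

$$\Pr(Y_h>x_hs_h)=\exp\big(-(1+o(1))x_h^2/2\big).$$

Here the sample used at count $s$ has squared weight at most $r_sv_i$ after $i$ updates. Since $t_h\ge h$, we get $w_h^2/s_h^2=O(h^{-p})$. Taking $x_h=c\theta_k^*/s_h$, so that $x_h^2\sim2c^2(1+\eta)\ln h$, yields

$$\Pr(Y_h>c\theta^*_k)=h^{-c^2(1+\eta)+o(1)}.$$

These events are independent and their probabilities have infinite sum, so infinitely many occur. For large $h$, each occurrence makes the lead exceed $\theta_k$. □

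For example, the best schedule in Perkins's gridworld experiments was $(b,p)=(0.1,0.6)$ with threshold $0.01$. For these rates $\theta^*_k\sim k^{-0.3}\sqrt{0.02\ln k}$. Replacing the threshold by $0.01(k+1)^{-1/4}$ therefore guarantees exact local optimality for bounded samples of any range.

## PAC Hill-Climbing with Many Observations

Perkins's finite-sample result uses PALO (Greiner 1996), which samples all $N$ pairs separately at every stage. If each observation is treated as a player in a common-payoff game, the coordinate ascent method of Song, Mei, and Bai (2022) uses $\tilde O(N/\epsilon^3)$ episodes. When table entries are indexed by histories, $N$ is exponential in the horizon. Ceren, Doshi, and He (2018) respond by pruning rare histories, at some cost to the guarantee.

We remove the dependence on $|O|$ by choosing the pair to explore during the episode. Deviating at a random time is familiar from Kakade and Langford (2002), and we adapt that idea to first occurrences of observations. Let $A=\max_o|A(o)|$, and let $H$ be a known bound on the number of distinct non-terminal observations in an episode. Both $|O|$ and the horizon are such bounds. Assume that samples and returns lie in $[x,x+1]$.

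Given $\epsilon,\delta\in(0,1)$, set $\eta=\epsilon/8$, $L=\lceil\log_2(18/(\epsilon\delta))\rceil$ and $\delta'=\epsilon\delta/(18L)$. A *round* at policy $\pi$ has three steps.

1. **Screen.** Run $\lceil4AH/\eta^2\rceil$ episodes. In each, draw $J$ uniformly from $\{1,\ldots,H\}$ and follow $\pi$ until a $J$th distinct observation $o$ appears, if one does. Then draw $a$ uniformly from $A(o)$, follow $\pi\leftarrow(o,a)$, and set $Z_{o,a}=H|A(o)|(R_{post-o}-x)$. All other $Z$ values are zero. Score each neighbor by the average of $Z_{o,a}-Z_{o,\pi(o)}$, and keep the $AH$ highest, or all of them if there are fewer.
2. **Select.** Apply median elimination to these neighbors. Given at most $AH$ alternatives with returns of unit range, it uses $O(AH/\eta^2)$ episodes and, with probability at least $3/4$, returns one within $\eta$ of the best (Even-Dar, Mannor, & Mansour 2006).
3. **Verify.** Run $\pi$ and the selected neighbor $\lceil\eta^{-2}\ln(2/\delta')\rceil$ times each. Move to the neighbor if its average return is higher by at least $2\eta$.

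The algorithm stops after $L$ consecutive rounds without a move.

**Theorem 3** *With probability at least $1-\delta$, every move strictly increases the policy value, and the algorithm stops at an $\epsilon$-locally optimal policy within $O((AH+L)L/\epsilon^3)$ episodes.*

**Proof:** Let $p_o$ be the probability that $o$ occurs under $\pi$, so $\sum_op_o\le H$. A screening episode selects $(o,a)$ with probability $p_o/(H|A(o)|)$. Given that selection, its trajectory is distributed as a trajectory of $\pi\leftarrow(o,a)$ conditioned on $o$ occurring. Hence

$$EZ_{o,a}=Q^\pi_{o,a}-xp_o,\qquad EZ_{o,a}^2\le AHp_o .$$

At most one $Z$ value is nonzero in an episode. So by (1), each score is an unbiased estimate of the neighbor's gain over $\pi$, with variance at most $p_o\eta^2/2$. By Chebyshev's inequality, it is off by $2\eta$ or more with probability at most $p_o/8$. The expected number of such inaccurate scores is at most $AH/8$.

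Suppose some neighbor has gain above $8\eta$. By Markov's inequality, with probability at least $3/4$ its score is accurate and fewer than $AH$ scores are inaccurate. Then either this neighbor is kept, or $AH$ neighbors with scores above $6\eta$ are kept and one of those scores is accurate. In both cases a kept neighbor has gain above $4\eta$. So the selected neighbor has gain above $3\eta$ with probability at least $9/16$.

By Hoeffding's inequality, the estimated gain in step 3 is off by $\eta$ or more with probability at most $\delta'\le1/16$. Thus a round at a policy that is not $\epsilon$-locally optimal makes a move with probability at least $\frac9{16}\cdot\frac{15}{16}>\frac12$.

With probability at least $1-\delta/2$, step 3 is accurate to within $\eta$ in each of the first $\lfloor 9L/\epsilon\rfloor$ rounds. Every move then gains more than $\eta$, so at most $9/\epsilon$ policies are visited and the algorithm stops within those rounds. The probability of stopping wrongly at one of the first $\lfloor9/\epsilon\rfloor$ policies is at most $(9/\epsilon)2^{-L}\le\delta/2$. Each round uses $O((AH+L)/\epsilon^2)$ episodes. □

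## Conclusion

MCESP reaches an exactly locally optimal policy with probability one when its threshold decreases to zero slowly enough. The threshold is needed only to hold ties at local optima. For power-law learning rates, the critical size in the worst case is $\sqrt{v_k\ln T_k}$.

Some questions remain. Theorem 2 does not decide schedules asymptotic to the critical one. For $p=1$ and $b\le1/2$ we have only the sufficient conditions of Theorem 1. Finally, the constant $\rho^K$ in our tail bound is extremely small, so that bound says little about practical running times. The polynomial bound of Theorem 3 is for a modified algorithm, and we do not know whether a polynomial bound holds for Figure 1 with small initial thresholds.
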